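# Full-low evaluation methods and the cost of active bounds in derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free optimization (DFO) methods are judged by the number of function values they use. In $n$ variables, a projected gradient step based on finite differences needs $n$ values, and only $s$ when linear equalities leave $s$ degrees of freedom. We ask what the cost becomes when the same reduction is produced by active bounds, which may have to be released at any iteration.

We show that the worst-case answer is the geometric mean $\sqrt{ns}$, up to logarithms. It is attained by a full-low evaluation method that alternates finite-difference gradients with cheap random corrections. No randomized method does better, even with exact values at infeasible points, and deterministic methods save nothing. On the simplex, without any sparsity assumption, the method finds an $\epsilon$-stationary point in $\tilde O(n+\sqrt n\,\epsilon^{-3})$ evaluations. This improves on the standard bound $O(n\epsilon^{-2})$ when $n\gg\epsilon^{-2}$, and is optimal up to a factor $n^{o(1)}$ when $\epsilon^{-2}\le n\le\epsilon^{-4}$.

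## 1 Introduction

Derivative-free optimization (DFO) deals with objectives that can be evaluated but not differentiated, typically because they come from a simulation [12]. Evaluations then dominate the cost, while computations on known linear constraints are comparatively free. It is thus worth knowing how many evaluations such constraints can save. For an objective with $1$-Lipschitz gradient and initial gap $\Delta$, the reference bound for reaching an $\epsilon$-stationary point is $O(n\Lambda)$ evaluations, where $\Lambda=\Delta/\epsilon^2$. Without constraints, this order is optimal in high dimension [16, 20].

Direct-search methods handle linear constraints by polling generators of approximate tangent cones. Even their probabilistic variant [7] samples a fixed fraction of the generators associated with active bounds. Model-based methods have guarantees on convex sets [11], and some estimate the active constraints in order to build cheaper models [8, 13]. We are not aware of a worst-case bound that quantifies the resulting savings. Smaller dimension factors are known for sparse gradients [4, 19], for Hessians of small trace [16], and for unconstrained convex problems with sparse solutions [18]. None of these hypotheses follows from having many active bounds. In that situation the gradient contains the Lagrange multipliers, which are dense and vary along the iterations.

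The full-low evaluation framework [3] combines expensive (`Full-Eval`) and cheap (`Low-Eval`) iterations. In their extension to linear constraints, Royer, Sohab, and Vicente [17, Section 5.1] take finite differences in the null space of the equality constraints, so that each equality saves one evaluation per gradient. Active inequalities save none. This suggests a question: *is an active bound worth as much as an equality constraint?*

In this paper, we answer it with matching upper and lower bounds.

| What leaves only $s$ variables free | Evaluations per unit of $\Lambda$ |
|---|---|
| Equality constraints [17] | $O(s)$ |
| Active bounds, randomized methods | $\tilde\Theta(\sqrt{ns})$ |
| Active bounds, deterministic methods | $\Theta(n)$ |

The randomized bounds include an additive term of order $n$. The lower bounds hold whenever $s\ge n^{\Omega(1)}$ and $\Lambda\le n^{O(1)}$. The method applies to every polyhedron and does not need to know $s$.

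Several tools are borrowed. The gradient recursion is that of SARAH and SPIDER [6, 15], applied to random sketches as in SEGA [10]. Max-norm gradient errors are paired with an $\ell_1$-type proximal term in [21]. The lower bounds use hidden chains [5], resisting oracles [14], and the adaptive sensing argument of [1]. Their nested reuse of variables is in the spirit of the counters of [9]. The new ingredient is a family of problems in which the multipliers conceal which bounds should be released, and are renewed as fast as smoothness permits.

Section 2 describes the problem and its sparsity measures, and Section 3 presents the method. Section 4 proves the upper and lower bounds. Section 5 concludes.

## 2 Linearly constrained optimization and active bounds

### 2.1 Problem and optimality measure

We minimize $f$ over a known polyhedron $\mathcal F\subset\mathbb R^n$, starting from $x_0\in\mathcal F$.

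**Assumption 2.1.** The function $f$ is differentiable on $\mathbb R^n$ and $\nabla f$ is $1$-Lipschitz.

**Assumption 2.2.** We have $f(x_0)-\inf_{\mathcal F}f\le\Delta$.

The constant $1$ is obtained by dividing $f$ by a known Lipschitz constant. Let $P_{\mathcal F}$ be the Euclidean projection. Following [17], we set
$$q(x)=P_{\mathcal F}[x-\nabla f(x)]-x,$$
and call $x\in\mathcal F$ *$\epsilon$-stationary* if $\|q(x)\|\le\epsilon$. For every vector $g$,
$$d=P_{\mathcal F}[x-g]-x\quad\Longrightarrow\quad g^\top d\le-\|d\|^2. \tag{2.1}$$

We also use the residual $r_f(x)=\operatorname{dist}(0,\nabla f(x)+N_{\mathcal F}(x))$, where $N_{\mathcal F}$ is the normal cone. For every feasible direction $d$ at $x$,
$$\nabla f(x)^\top d\ge-r_f(x)\|d\|,\qquad\text{and}\qquad r_f(x+q(x))\le2\|q(x)\|. \tag{2.2}$$
The second inequality holds because $-\nabla f(x)-q(x)\in N_{\mathcal F}(x+q(x))$.

A *method* adaptively requests exact values of $f$ anywhere in $\mathbb R^n$. Its *cost* on a class of instances is the smallest budget within which, on each instance, it returns an $\epsilon$-stationary point with probability at least $1/2$.

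### 2.2 Sparse projected steps

For $q(x)\neq0$, define
$$s(x)=\|q(x)\|_1^2/\|q(x)\|^2 .$$
This is at most the number of variables changed by a projected gradient step from $x$. The next definition expresses, independently of any particular method, that most bounds stay active.

**Definition 2.1.** An instance with $\mathcal F=\mathbb R^{n_0}\times\mathbb R_+^{n-n_0}$ is *$s$-sparse* if, along every sequence
$$x_{k+1}=P_{\mathcal F}[x_k-g_k],\qquad\|g_k-\nabla f(x_k)\|_\infty\le\epsilon/\sqrt s,$$
each iterate has at least $n-s$ active bounds.

The active set may change with $k$. Since $x_k+q(x_k)$ is also an admissible next iterate, such sequences satisfy $s(x_k)\le2s$.

## 3 Full-low evaluation framework with gradient tracking

The method works in rounds. A round starts with one `Full-Eval` iteration and continues with `Low-Eval` iterations, which together cost $O(n)$. It aims at a decrease of $T\epsilon^2$, where $T$ is updated like a direct-search stepsize.

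The parameters are a confidence level $\lambda\ge1$ and a guess $\underline s\ge1$ of the sparsity. The choice $\underline s=1$ is always allowed. Let $T(s)$ be the largest power of two not exceeding $\max\{1,\sqrt{n/(s\lambda)}/64\}$.

**Algorithm 1 (framework).** Set $x=x_0$ and $T=T(\underline s)$. Repeat the following round.

1. Set $\bar f=f(x)$ and perform a `Full-Eval` iteration.
2. While $\bar f-f(x)<T\epsilon^2$, perform `Low-Eval` iterations, stopping at the first rejected step.
3. If a step was rejected, the round is *unsuccessful* and $T\leftarrow\max\{1,T/2\}$. Otherwise it is *successful* and $T\leftarrow\min\{T(\underline s),2T\}$.

Both iteration types use the differences
$$\partial_u^hf(x)=\frac{f(x+hu)-f(x)}h,\qquad h=\frac{\epsilon}{17n^{3/2}},$$
which satisfy $|\partial_u^hf(x)-\nabla f(x)^\top u|\le h\|u\|^2/2$. As in [17], the iterates are feasible but the points $x+hu$ need not be.

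### 3.1 Full-eval step based on coordinate differences

**Algorithm 2 (`Full-Eval`).**

1. Set $g_i=\partial^h_{e_i}f(x)$ for $i=1,\dots,n$, and $d=P_{\mathcal F}[x-g]-x$.
2. If $\|d\|\le3\epsilon/4$, terminate and return $x$. Otherwise accept the step: $x^-\leftarrow x$, $x\leftarrow x+d$.

### 3.2 Low-eval step based on random differences

A `Low-Eval` iteration estimates only the change in the gradient. The estimate is accurate in each coordinate, though not in Euclidean norm, and an $\ell_1$ term protects the step against its error.

**Algorithm 3 (`Low-Eval`).** Let $M=\lceil n/T\rceil$ and $\theta=4T\epsilon\sqrt{\lambda/n}$.

1. Draw independent uniform vectors $u_1,\dots,u_M\in\{-1,1\}^n$, and set
$$g\leftarrow g+\frac1M\sum_{j=1}^M\big[\partial^h_{u_j}f(x)-\partial^h_{u_j}f(x^-)\big]u_j .$$
2. Let $d$ minimize $\mathcal M(d)=g^\top d+\theta\|d\|_1+\frac12\|d\|^2$ subject to $x+d\in\mathcal F$.
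3. Accept the step ($x^-\leftarrow x$, $x\leftarrow x+d$) if
$$f(x)-f(x+d)\ge\max\{\|d\|^2/4,\ \epsilon^2/16\}, \tag{3.1}$$
and reject it otherwise.

Step 2 is a convex quadratic program and uses no evaluations.

## 4 Complexity analysis

### 4.1 Upper bound on the number of evaluations

Assumptions 2.1 and 2.2 hold throughout this subsection. We begin with guarantees that do not depend on the random draws.

**Lemma 4.1.** *Every accepted step satisfies (3.1). A round has at most $16T$ `Low-Eval` iterations and uses at most $82n$ evaluations. Algorithm 1 returns an $\epsilon$-stationary point within $6\Lambda+1$ rounds.*

**Proof.** In Algorithm 2 we have $\|g-\nabla f(x)\|\le\epsilon/8$, hence $\|d-q(x)\|\le\epsilon/8$. A returned point is therefore $\epsilon$-stationary. If $\|d\|>3\epsilon/4$, then (2.1) gives
$$f(x)-f(x+d)\ge\tfrac12\|d\|^2-\tfrac\epsilon8\|d\|\ge\tfrac13\|d\|^2\ge\tfrac3{16}\epsilon^2 .$$
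This proves (3.1) and bounds the number of rounds.

Each `Low-Eval` iteration follows an accepted step, and these steps together decrease $f$ by less than $T\epsilon^2$. There are thus at most $16T$ of them. The round costs at most $n+1+16T(2M+1)\le82n$. $\square$

**Lemma 4.2.** *With probability at least $1-12n\Lambda e^{-\lambda}$, Step 1 of every `Low-Eval` iteration yields $\|g-\nabla f(x)\|_\infty\le\theta$.*

**Proof.** Fix a round and a coordinate $i$, and write $w=\nabla f(x)-\nabla f(x^-)$. An update changes the $i$-th component of the error by
$$X=\frac1M\sum_{j}\sum_{l\ne i}u_{ji}u_{jl}w_l,$$
plus a term of modulus at most $nh$. Given the past, the products $u_{ji}u_{jl}$ are independent signs. The conditional expectation of $e^{\alpha X}$ is then at most $e^{\alpha^2\|w\|^2/(2M)}$ for every real $\alpha$.

By (3.1) and Assumption 2.1, the sum of $\|w\|^2/M$ over the round is at most $4T^2\epsilon^2/n$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-2e^{-\lambda}$, all partial sums of the variables $X$ have modulus at most $3T\epsilon\sqrt{\lambda/n}$.

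The remaining errors total at most $h/2+16Tnh\le T\epsilon/\sqrt n$. A union bound over $n$ coordinates and at most $6\Lambda$ nonterminal rounds concludes the proof. $\square$

**Lemma 4.3.** *Suppose that $\|g-\nabla f(x)\|_\infty\le\theta\le\epsilon/(16\sqrt s)$, $\|q(x)\|\ge\epsilon/2$, and $s(x)\le s$. Then the `Low-Eval` step is accepted.*

**Proof.** The error bound gives $f(x+d)-f(x)\le\mathcal M(d)$. Strong convexity and $\mathcal M(0)=0$ give $\mathcal M(d)\le-\|d\|^2/2$. With $q=q(x)$, inequality (2.1) also yields
$$\mathcal M(d)\le\mathcal M(q)\le-\tfrac12\|q\|^2+2\theta\|q\|_1\le-\tfrac12\|q\|^2+\tfrac\epsilon8\|q\|\le-\tfrac{\epsilon^2}{16}.\qquad\square$$

We can now bound the cost of a run. Let $D_s$ be the number of iterates with $\|q(x)\|\ge\epsilon/2$ and $s(x)>s$.

**Theorem 4.1.** *Algorithm 1 always uses $O(n(1+\Lambda))$ evaluations. On the event of Lemma 4.2, and simultaneously for all $s\ge\underline s$, it uses*
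$$O\Big(n\big(1+\log(s/\underline s)+D_s\big)+\sqrt{ns\lambda}\,\Lambda\Big)$$
*evaluations.*

**Proof.** The first claim is Lemma 4.1. It implies the second if $\sqrt{n/(s\lambda)}<64$. Otherwise, let $T^*=T(s)\ge\sqrt{n/(s\lambda)}/128$. Then $T\le T^*$ implies $\theta\le\epsilon/(16\sqrt s)$. The nonterminal rounds are of four types.

(a) *Successful with $T\ge T^*$.* Each decreases $f$ by at least $T^*\epsilon^2$, so there are at most $\Lambda/T^*$.

(b) *Unsuccessful with $T>T^*$.* Each lowers $(\log_2(T/T^*))_+$ by one. This quantity starts at no more than $1+\log_2(s/\underline s)$, and it increases only in type (a), by at most one.

(c) *Unsuccessful with $T\le T^*$.* By Lemma 4.3, the round ends either at an iterate counted in $D_s$, or with $\|q(x)\|<\epsilon/2$. In the latter case the next round terminates. Distinct rounds end at distinct iterates, so there are at most $D_s+1$.

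(d) *Successful with $T<T^*$.* Each lowers $(\log_2(T^*/T))_+$ by one. This quantity starts at zero, and it increases only in type (c), by at most one.

Adding these counts and multiplying by $82n$ gives the result. $\square$

**Corollary 4.1.** *Let $\Lambda\ge1$ and $\lambda=\log(24n\Lambda)$.*

1. *With $\underline s=s$, Algorithm 1 has cost $O(n+\sqrt{ns\lambda}\,\Lambda)$ on $s$-sparse instances.*
2. *With $\epsilon\le1$ and $\underline s=16/\epsilon^2$, it has cost $O(n+\sqrt{n\lambda}\,\Delta\epsilon^{-3})$ on every polyhedron contained in the simplex $\Sigma=\{x\ge0:\mathbf 1^\top x\le1\}$.*

**Proof.** For the first claim we may assume $\sqrt{n/(s\lambda)}\ge64$. The optimality conditions in Algorithm 3 give $x+d=P_{\mathcal F}[x-g-\theta\zeta]$ for some $\|\zeta\|_\infty\le1$. On the event of Lemma 4.2, the iterates thus form a sequence as in Definition 2.1, and $D_{2s}=0$. For the second claim, $\|q(x)\|_1\le2$ implies $D_{16/\epsilon^2}=0$. $\square$

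### 4.2 Lower bounds in the bound constrained case

The idea is as follows, in units where $\epsilon$ is a constant. About $s$ multipliers of the wrong sign are hidden among $n$ positive ones, all of size $1/\sqrt s$. Locating them takes about $n$ evaluations. The multiplier vector has norm about $\sqrt{n/s}$, so a smooth function can replace it by a fresh one along a path of that length and of constant slope. Each decrease of order $\sqrt{n/s}$ then costs about $n$ evaluations.

Fix an integer $J\ge1$. In the construction, $c$ and $C$ denote positive constants that depend only on $J$. The other parameters are positive integers $B$, $m$ and $\kappa\le N\le n'$, and a real number $\ell_0\ge24$. We set
$$\mu=\kappa^{-1/2},\qquad E_j=\ell_0B^j .$$
Fix a smooth nonincreasing function $\phi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, with $|\phi'|\le2$.

A *lock of level $j\le J$* is a pair of functions $(G,Z)$, defined recursively below. It gives the objective $f=U_j+G$ on $\mathcal F_j=\mathbb R^{jBm}\times\mathbb R^{n'}_+$, where $U_j$ is the same for all locks. The function $Z$ signals that the problem is solved. The last $n'$ variables are denoted by $y$.

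**Level 0.** A *key* is a set $K\subset\{1,\dots,N\}$ and a vector $b\in\mathbb R^{n'}$, supported on the first $N$ coordinates, such that
$$\kappa/2\le|K|\le2\kappa,\qquad\|b+2\mu\mathbf 1_K\|_\infty\le\mu/100,\qquad\|b\|\le\ell_0/8 .$$
The vector $y^*=(-\mu\mathbf 1-b)_+$ has support $K$, and its nonzero entries lie in $[0.99\mu,1.01\mu]$. We define
$$U_0=\tfrac12\|y\|^2+\mu\mathbf 1^\top y,\qquad G=\phi(\|y\|^2/\ell_0^2)\,b^\top y,\qquad Z=\phi(100\|y-y^*\|^2).$$

**Level $j+1$.** Take $B$ locks $(G_a,Z_a)$ of level $j$, all in the same variables $x$, and unit vectors $v_1,\dots,v_B\in\mathbb R^m$. Add free variables $t_1,\dots,t_B\in\mathbb R^m$, and put
$$\langle t_a\rangle=\sqrt{1+\|t_a\|^2},\qquad\tau_a=v_a^\top t_a-\tfrac12\langle t_a\rangle .$$

Let $C'\ge1$ and $\gamma\in(0,1/2400]$ be constants, chosen for each level in the proof of Lemma 4.4. Set
$$\ell=\ell_0+\sqrt{C'E_j},\qquad A=\max\{1,C'E_j/\ell\}.$$
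Then $1\le A\le\ell$ and $C'E_j\le A\ell\le CE_j$. Let $R$ and $\psi$ vanish at $-\infty$ and have derivatives
$$R'(\tau)=\min\{\tau_+,\,A,\,(3\ell-\tau)_+\},\qquad\psi'(\tau)=\min\{1,(2-|\tau|)_+\}.$$
Thus $0\le R\le3A\ell$ and $0\le\psi\le3$. For $a\le B+1$, define
$$w_a(\tau)=\phi\Big(\frac9{\ell^2}\Big[\sum_{a'<a}(2\ell-\tau_{a'})_+^2+(\tau_a-\ell)_+^2\Big]\Big),$$
where the last square is omitted for $a=B+1$. These functions have disjoint supports. Their gradients are bounded by $C/\ell$ and are $C/\ell^2$-Lipschitz. Moreover, $\partial w_a/\partial\tau_{a'}$ vanishes unless $\ell<\tau_{a'}<2\ell$.

The new lock is given by
$$G=-\sum_{a\le B}R(\tau_a)+\sum_{a\le B}w_a(\tau)\big[G_a(x)-\gamma Z_a(x)\psi(\tau_a)\big],\qquad Z=w_{B+1}(\tau), \tag{4.1}$$
and
$$U_{j+1}=U_j(x)+\sum_{a\le B}\Big[\tfrac\gamma8\langle t_a\rangle+\tfrac12(\|t_a\|-10\ell)_+^2\Big].$$
Solving lock $a$ reveals $v_a$. Moving along $v_a$ then replaces lock $a$ by lock $a+1$.

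**Lemma 4.4.** *There are constants $1/20=\epsilon_0\ge\dots\ge\epsilon_J>0$ such that every lock of level $j\le J$ has the following properties.*

1. *The maps $\nabla U_j$, $\nabla G$, $\nabla Z$ and $Z$ are $C$-Lipschitz, and $0\le Z\le1$.*
2. *Everywhere, $|G|+\|\nabla G\|^2\le C(\ell_0^2+E_j)$. If $\|y\|\le10$, then $|G|\le CE_j$.*
3. *At a feasible point with $\|y\|\le10$ and $r_f\le\epsilon_j$, we have $Z=1$.*

**Proof.** A function with $C$-Lipschitz gradient satisfies $\|\nabla G\|^2\le4C\sup|G|$, so the gradient bound follows from the other claims.

At level 0, properties 1 and 2 follow from $\|b\|\le\ell_0/8$. On $\|y\|\le12$, the function $f$ agrees with a $1$-strongly convex quadratic whose minimizer on the orthant is $y^*$. Hence $\|y-y^*\|\le r_f(y)$ when $\|y\|\le10$, which gives property 3. We now pass from level $j$ to level $j+1$.

*Properties 1 and 2.* The bounds on $|G|$ follow from $|G|\le3BA\ell+\max_a|G_a|+3$. Write (4.1) as $G=\Phi(\tau,x)$. We have $|G_a|\le C\ell^2$ and $\|\nabla G_a\|\le C\ell$, and the $w_a$ have disjoint supports. The product rule therefore shows that $\nabla\Phi$ is $C$-Lipschitz.

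Let $p_a=-\partial\Phi/\partial\tau_a$. Then
$$|p_a|\le(\tau_a)_++1+C\ell\,\mathbf 1_{\{\tau_a>\ell\}}\le C\langle t_a\rangle .$$
Each $\tau_a$ depends only on its own block, with $\|\nabla\tau_a\|\le3/2$ and $\|\nabla^2\tau_a\|\le1/(2\langle t_a\rangle)$. By the chain rule, $\nabla G$ is $C$-Lipschitz. The same argument applies to $Z$, and the claim for $U_{j+1}$ is immediate.

*Property 3.* Let $\|y\|\le10$. The terms of $p_a$ that contain a derivative of a weight have modulus at most $CE_j/\ell$, with $C$ independent of $C'$. This is at most $A/2$ when $C'$ is large. These terms vanish unless $\ell<\tau_a<2\ell$, where $R'=A$. Therefore
$$p_a\ge\tfrac12R'(\tau_a)+\gamma w_aZ_a\psi'(\tau_a)\ge0. \tag{4.2}$$

Set $\epsilon_{j+1}=\gamma/32$ and assume $r_f\le\epsilon_{j+1}$. If every $\tau_a$ exceeds $2\ell$, then $Z=1$. Otherwise, let $a$ be the first index with $\tau_a\le2\ell$. We derive a contradiction from $\|\nabla_{t_a}f\|\le\gamma/32$, noting that $\nabla_{t_a}f=-p_av_a+\beta t_a$ for some $\beta\ge0$.

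If $\|t_a\|\le10\ell$, then $v_a^\top\nabla_{t_a}f\le-p_a/2+\gamma/8$. If $\|t_a\|>10\ell$, then $v_a^\top t_a\le2\ell+\langle t_a\rangle/2\le\frac34\|t_a\|$, so $\|\nabla_{t_a}f\|\ge p_a/2$. In both cases $p_a<\gamma/2$. Since $R'\ge1$ on $[1,2\ell]$, inequality (4.2) forces $\tau_a<1$.

If $\tau_a<-1$, then $\|t_a\|>1/3$ and $t_a^\top\nabla\tau_a=\tau_a+1/(2\langle t_a\rangle)<0$. The radial component of $\nabla_{t_a}f$ is then at least $\gamma\|t_a\|/(8\langle t_a\rangle)>\gamma/32$, which is impossible.

Hence $|\tau_a|\le1$ and $w_a=1$. It follows that $\nabla_xf=\nabla(U_j+G_a)-\gamma\psi(\tau_a)\nabla Z_a$. For small $\gamma$, this gives $r_{U_j+G_a}(x)\le\gamma/32+C\gamma\le\epsilon_j$. By induction $Z_a(x)=1$, and (4.2) gives $p_a\ge\gamma$, a contradiction. $\square$

Let $L\ge1$ be a Lipschitz constant for $\nabla f$ and $Z$ at all levels up to $J$, and let $\bar\epsilon=\epsilon_J/(2L)$. Both depend only on $J$.

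**Lemma 4.5.** *Every lock of level $j\le J$ has the following properties.*

1. *If $y\ge0$ and $\sum_{i:y_i>0}(\partial f/\partial y_i)_+^2\le1$, then $\|y\|\le10$ and $\|y\|_1\le13\sqrt\kappa$. This applies whenever $r_f\le1$.*
2. *The gap $f(0)-\min_{\mathcal F_j}f$ is at most $CE_j$, and at most $2$ if $j=0$.*
3. *Every $\bar\epsilon$-stationary point of $f/L$ satisfies $Z\ne0$.*
4. *With $x_0=0$ and tolerance $\bar\epsilon$, the instance $f/L$ is $s$-sparse whenever $s\ge jBm+38L\kappa$.*

**Proof.** At most one weight is nonzero at each level, and $Z$ depends on $y$ only at level 0. Unfolding (4.1) at any point therefore gives a single key $(K,b)$ such that
$$\nabla_yf=\alpha y+\mu\mathbf 1+\omega b-\nu y^*,\qquad\alpha\ge\tfrac12,\quad0\le\omega\le1,\quad0\le\nu\le\tfrac12 .$$
Here the cutoff in $G$ changes $\alpha$ by at most $4\|b\|/\ell_0\le1/2$. The level-0 function $Z$ contributes $\nu(y-y^*)$ with $0\le\nu\le1200\gamma$. For $y\ge0$, we obtain
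$$\frac{\partial f}{\partial y_i}\ge\frac{y_i+\mu}2\quad(i\notin K),\qquad\frac{\partial f}{\partial y_i}\ge\frac{y_i}2-2\mu\quad(i\in K). \tag{4.3}$$

(1) By (4.3), we have $\|y_{K^c}\|\le2$, $\mu\|y_{K^c}\|_1\le1$, and $\|y_K\|\le4\sqrt2+2<8$. Both bounds follow. For the last assertion, apply (2.2) to the direction that lowers each positive $y_i$ at rate $(\partial f/\partial y_i)_+$.

(2) The function $f$ is coercive, and its minimizer satisfies $\|y\|\le10$ by (1). Since $U_j$ is minimized on $\mathcal F_j$ at $0$, Lemma 4.4(2) bounds the gap. At level 0 the gap equals $\|y^*\|^2/2\le2$.

(3) Let $x$ be such a point, and let $x^+$ be the result of a projected gradient step for $f/L$. Then $r_f(x^+)\le\epsilon_J$ by (2.2), so $Z(x^+)=1$. Hence $Z(x)\ge1-L\bar\epsilon>0$.

(4) The errors allowed in Definition 2.1 are at most $\mu/(4L)$ per coordinate. By (4.3), a step maps $y_i$ to at most $(1-\frac1{2L})y_i+\frac{9\mu}{4L}$, so $y_i\le9\mu/2$ throughout. When $i$ is outside the current set $K$, the step maps $y_i$ to at most $(y_i-\frac\mu{4L})_+$. A positive coordinate must therefore have belonged to $K$ during one of the last $\lceil18L\rceil$ steps. There are at most $38L\kappa$ such coordinates. $\square$

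It remains to show that points with $Z\ne0$ are hard to find. A *searcher* is a deterministic rule that queries $G$ adaptively. We let $H$ be the index of its first query with $Z\ne0$.

**Lemma 4.6.** *There is an absolute constant $c_0>0$ such that the following holds for large $N$.*

- (R) *Let $16\log N\le\kappa\le N/2$, $\ell_0=24\sqrt{N/\kappa}$ and $Q=\lfloor c_0N/\log N\rfloor$. There is a distribution of keys under which every searcher has $\mathbb P(H>Q)\ge1/2$.*
- (D) *Let $\kappa=1$, $\ell_0=24$ and $Q=\lfloor c_0N\rfloor$. For every searcher, there is a key with $H>Q$.*

**Proof.** Each answer is a known multiple of $b^\top y$. Put $S(y)=\{i\le N:y_i>\mu/2\}$. Every index of $S(y)\triangle K$ contributes at least $(0.49\mu)^2$ to $\|y-y^*\|^2$. Thus
$$Z(y)\ne0\quad\Longrightarrow\quad|S(y)\triangle K|\le\kappa/20. \tag{4.4}$$

*Case (D).* Answer $0$ to the first $Q$ queries. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the span of these queries, restricted to their first $N$ coordinates. At least $N/2$ indices satisfy $\Pi_{ii}\le2Q/N$. Choose one such that $\{i\}\ne S(y)$ for every query $y$.

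Set $K=\{i\}$ and $b=-2(e_i-\Pi e_i)$. Since $\|b\|\le2$ and $\|\Pi e_i\|\le\sqrt{2c_0}$, this is a key for small $c_0$. It is consistent with all the answers, and (4.4) gives $H>Q$.

*Case (R).* Include each $i\le N$ in $K$ independently with probability $\kappa/N$. Set
$$b=-2\mu\mathbf 1_K+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_N),\qquad\sigma=\frac{\mu}{100\sqrt{6\log N}} .$$
By the Gaussian and Chernoff tail bounds, the event $\mathcal E$ that $(K,b)$ is a key has probability at least $1-4/N^2$. Let $\pi=\mathbb P(\mathcal E,\ H\le Q)$.

We turn the searcher into an estimator of $K$ that uses $2Q$ linear measurements of $b$. For each of the first $Q$ queries, also measure $b^\top\mathbf 1_{S(y)}$. Let $\hat S$ minimize the score $b^\top\mathbf 1_S+\mu|S|$ among these sets and the empty set.

On $\mathcal E$, the score of $S$ exceeds that of $K$ by between $0.99\mu|S\triangle K|$ and $1.01\mu|S\triangle K|$. Hence $|\hat S\triangle K|\le1.03|K|$. If moreover $H\le Q$, then (4.4) gives $|\hat S\triangle K|\le1.03\kappa/20\le1.03(|K|-0.45\kappa)$. Therefore
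$$\mathbb E|\hat S\triangle K|\le1.03\,\kappa\,(1-0.45\pi)+4/N. \tag{4.5}$$

For a lower bound we follow [1]. We may assume that the measurement vectors $u_1,\dots,u_{2Q}$ are orthonormal. Given $K$ and the past, $u_l^\top b$ then has law $\mathcal N(-2\mu u_l^\top\mathbf 1_K,\sigma^2)$. Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the laws of the measurements given $i\notin K$ and $i\in K$, and let $V_i$ be their total variation distance. Pinsker's inequality, followed by convexity and the chain rule for relative entropy, gives
$$V_i^2\le\tfrac12\mathrm{KL}(\mathbb P^0_i\,\|\,\mathbb P^1_i)\le\frac{\mu^2}{\sigma^2}\,\mathbb E\Big[\sum_lu_{li}^2\,\Big|\,i\notin K\Big]\le\frac{2\mu^2}{\sigma^2}\,\mathbb E\sum_lu_{li}^2 .$$
The average of the $V_i$ is thus at most $(2\mu/\sigma)\sqrt{Q/N}$, which is at most $1/100$ for small $c_0$.

Since $\mathbb P(i\in\hat S\triangle K)\ge(\kappa/N)(1-V_i)$, we get $\mathbb E|\hat S\triangle K|\ge0.99\kappa$. With (4.5), this yields $\pi\le0.1$ for large $N$. Conditioning on $\mathcal E$ gives the required distribution. $\square$

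The next lemma shows that each level multiplies the difficulty by $B$.

**Lemma 4.7.** *Suppose that $B^{J+1}Qe^{-m/8}\le1/(4J)$. Consider a method that, for every lock of level $j\le J$, outputs a point with $Z\neq0$ with probability at least $1/2$. In case (R), its budget is at least $B^jQ/8-1$. In case (D), its budget is at least $B^jQ$ if it is deterministic.*

**Proof.** Let $Q_j=B^jQ$. In case (R), draw all keys independently as in Lemma 4.6, and draw all vectors $v_a$ independently and uniformly on the sphere. We show by induction that every searcher satisfies
$$\mathbb E\min\{H,Q_j\}\ge\Big(\frac12-\frac j{4J}\Big)Q_j. \tag{4.6}$$
Level 0 is Lemma 4.6.

At level $j+1$, we simulate a run in $B$ stages. Let $H_0=0$. Stage $a$ begins after query $H_{a-1}$ and ends with the first subsequent query, of index $H_a$, at which $Z_a(x)\ne0$. A stage that never begins or never ends has infinite length. During stage $a$ we answer
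$$-\sum_{a'<a}R(\tau_{a'})+\sum_{a'\le a}w_{a'}(\tau_1,\dots,\tau_{a-1},0,\dots,0)\big[G_{a'}(x)-\gamma Z_{a'}(x)\psi(\tau_{a'})\big].$$
This equals (4.1) whenever $\tau_a,\dots,\tau_B\le0$.

Conditionally on the earlier locks and vectors, stage $a$ defines a searcher for $(G_a,Z_a)$. Thus (4.6) applies to its length $H_a-H_{a-1}$.

No answer before that to query $H_a$ involves $v_a$. Hence $H_a$ and the queries up to it are independent of $v_a$. Now $\tau_a>0$ requires $v_a^\top t_a>\|t_a\|/2$. For fixed $t_a$, this spherical cap has measure at most $e^{-m/8}$ [2, Lemma 2.2]. Except with probability $BQ_{j+1}e^{-m/8}\le1/(4J)$, we therefore have
$$\tau_a\le0\ \text{ at all queries up to }\min\{H_a,Q_{j+1}\},\ \text{ for every }a. \tag{4.7}$$

Under (4.7), the simulated and true runs agree up to query $\min\{H_B,Q_{j+1}\}$. At those queries $\tau_B\le0$, so $Z=0$. It follows that
$$\min\{H,Q_{j+1}\}\ge\sum_{a\le B}\min\{H_a-H_{a-1},Q_j\}.$$
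The right-hand side never exceeds $Q_{j+1}$, so taking expectations proves (4.6) at level $j+1$.

Now take a method with budget $Q'$. Repeating it independently and querying each output gives $\mathbb EH\le2(Q'+1)$ for every lock. Averaging (4.6) over the random choices of the method gives $2(Q'+1)\ge Q_j/4$.

In case (D), use the same simulation, with the induction hypothesis that every searcher has $H>Q_j$ for some lock. For $a=1,\dots,B$, first choose lock $a$ so that stage $a$ is longer than $Q_j$. Then choose $v_a$ so that (4.7) holds, which is possible by the cap estimate. This gives $H>Q_{j+1}$, and the claim follows by treating the output as a last query. $\square$

**Theorem 4.2.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge C$, $n^\delta\le s\le n$, $\epsilon>0$ and $C\le\Lambda\le n^{1/\delta}$. On the $s$-sparse instances that satisfy Assumptions 2.1 and 2.2 with $\Delta=\Lambda\epsilon^2$:*

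1. *every randomized method has cost at least $c\,(n+\sqrt{ns}\,\Lambda)/\log n$;*
2. *every deterministic method has cost at least $c\,n\Lambda$.*

**Proof.** Replacing an objective $f$ by $\alpha^2f(\cdot/\alpha)$ and its tolerance by $\alpha\epsilon$ preserves Assumption 2.1, $\Lambda$, and $s$-sparsity. We may thus take $\epsilon=\bar\epsilon$. Set
$$J=\lceil2/\delta^2\rceil,\qquad N=\lfloor n/2\rfloor,\qquad m=\lceil8\log(4Jn^{J+2})\rceil .$$
Use case (R) with $\kappa=\lfloor s/(76L)\rfloor$ for the first claim, and case (D) for the second.

By Lemma 4.5(2), the gap of $f/L$ at level $J$ is at most $C_1\ell_0B^J\bar\epsilon^2$ for a constant $C_1\ge1$. Suppose first that $\Lambda\ge C_1\ell_0$, which always holds in case (D) if $C$ is large. Take
$$B=\big\lfloor(\Lambda/(C_1\ell_0))^{1/J}\big\rfloor,\qquad n'=n-JBm .$$
Then $B\le n^{\delta/2}$, so $JBm\le s/2$ and $n'\ge N$ for large $n$. By Lemma 4.5, all these instances belong to the class, and solving one requires a point with $Z\ne0$. Since $B^J\ge\max\{1,c\Lambda/\ell_0\}$, Lemma 4.7 gives both bounds.

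If $\Lambda<C_1\ell_0$ in case (R), then $\sqrt{ns}\,\Lambda=O(n)$. Locks of level 0 with $n'=n$ have a bounded gap and give the bound $cn/\log n$. $\square$

Corollary 4.1(1) is therefore optimal within a factor $O(\log^{3/2}n)$. The deterministic bound is attained by repeating Algorithm 2. It covers finite-difference quasi-Newton methods, interpolation methods and deterministic direct search, whatever active-set strategy they use.

### 4.3 More on general linear constraints (the simplex)

On the simplex, the feasible set itself bounds $s(x)$. The same construction then gives the complexity without any sparsity assumption on the objective.

**Theorem 4.3.** *Let $\delta\in(0,1)$, let $n$ be large enough in terms of $\delta$, and let $n^{1/4}\le1/\epsilon\le n^{1/\delta}$. On $\mathcal F=\Sigma$, under Assumptions 2.1 and 2.2 with $\Delta=1$, every randomized method has cost at least*
$$n^{-\delta}\min\{n\epsilon^{-2},\ \sqrt n\,\epsilon^{-3}\},$$
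*and every deterministic method has cost at least $n^{1-\delta}\epsilon^{-2}$.*

**Proof.** Set $\eta=\delta/7$, $\rho=n^{-\eta}/\epsilon$ and $J=\lceil4/(\delta\eta)\rceil$. Define $m$ from $J$ as in the previous proof. In case (R), take
$$N=\lfloor\min\{n/2,\rho^4\}\rfloor,\qquad\kappa=\lfloor\min\{\rho^2,N/2\}\rfloor .$$
In case (D), take $N=\lfloor n/2\rfloor$. In both cases $\ell_0\le C\rho$. Let $B=\lfloor(\rho^2/\ell_0)^{1/J}\rfloor$ and $n'=n-JBm$. Then $1\le B\le n^{\eta/2}$ and $c\rho^2\le E_J\le\rho^2$.

Consider a lock of level $J$, and denote its scalar free variables by $z_1,\dots,z_{JBm}$. By Lemma 4.4(2) and the form of $U_J$, there is $\bar z\le C\rho$, independent of the lock, such that everywhere
$$|\partial f/\partial z_i-z_i|\le\bar z-2. \tag{4.8}$$
We restrict $f$ to the simplex
$$\Sigma'=\Big\{z_i\ge-\bar z,\quad y\ge0,\quad\sum_i(z_i+\bar z)+\mathbf 1^\top y\le\bar\epsilon/\epsilon\Big\}.$$
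For large $n$, we have $2\bar zJBm+13\sqrt\kappa<\bar\epsilon\rho n^\eta=\bar\epsilon/\epsilon$. In particular $0\in\Sigma'$.

Take a point of $\Sigma'$ whose residual on $\Sigma'$ is at most $\epsilon_J$. Lowering variables that are above their lower bounds is feasible. Hence (2.2) and (4.8) give $z_i<\bar z$, and Lemma 4.5(1) gives $\|y\|\le10$ and $\|y\|_1\le13\sqrt\kappa$. The sum constraint is therefore inactive. Raising $z_i$ is then feasible as well, so (4.8) excludes $z_i=-\bar z$.

At this point the residuals on $\Sigma'$ and $\mathcal F_J$ coincide, and $Z=1$. As in Lemma 4.5(3), every $\bar\epsilon$-stationary point of $f/L$ on $\Sigma'$ thus satisfies $Z\ne0$.

A translation and a scaling by $\epsilon/\bar\epsilon$ map $\Sigma'$ onto $\Sigma$. The tolerance becomes $\epsilon$ and the gap becomes at most $C\rho^2\epsilon^2\le1$. In case (R), Lemma 4.7 gives a cost of at least
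$$\frac{c\rho^2\sqrt{N\kappa}}{\log n}\ge\frac{c\,n^{-6\eta}}{\log n}\,\epsilon^{-2}\min\{n,\sqrt n/\epsilon\},$$
where we used $\rho^4\ge n^{1-4\eta}$. In case (D), it gives $c\rho^2n$. Both claims follow for large $n$. $\square$

Theorem 4.1 and Corollary 4.1(2) match the randomized bound up to a factor $O(n^\delta\sqrt{\log n})$. The dependence on the dimension thus changes from $n$ to $\sqrt n$ at $n\approx\epsilon^{-2}$, and it does so only for randomized methods.

## 5 Conclusions

An active bound is worth less than an equality constraint because its multiplier must be monitored. When $s$ variables are free, the amortized cost of an iteration is $\sqrt{ns}$ evaluations, up to logarithms. A combination of `Full-Eval` and `Low-Eval` iterations attains this cost, whereas `Full-Eval` iterations alone cannot improve on order $n$.

These are worst-case results for smooth objectives and exact values. The constants have not been optimized, and no numerical performance is claimed. The logarithmic gap, the range $s=n^{o(1)}$, and the simplex with $n>\epsilon^{-4}$ remain open.
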